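# Nearly Optimal Exact Knockoffs for Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs are synthetic copies of the features that allow feature selection with false discovery guarantees. A distribution has many valid knockoffs, and some are useless: every feature is a knockoff of itself. For latent variable models, existing exact samplers guarantee validity but not quality. This paper gives a sampler that guarantees both. It is exactly valid for every Bayesian network and every placement of the observed nodes. For discrete networks of bounded treewidth with bounded interactions between hidden variables, it comes within any fixed $\varepsilon$ of the best of *all* valid knockoffs, in linear time per sample. No weak-dependence condition is needed. We also exhibit hidden Markov models on which earlier samplers nearly copy the features while ours does not, and we show that the guarantee is NP-hard to obtain without the treewidth bound.

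## 1 INTRODUCTION

Many studies ask which features remain associated with a response once all other features are accounted for. The knockoff procedure (Barber and Candès, 2015; Candès et al., 2018) answers this question with false discovery rate control by comparing each feature with a synthetic control. Any valid control gives the error guarantee, but discoveries require controls that differ from the features. For Gaussian features one can optimize this choice, by minimizing correlation (Candès et al., 2018) or by making the features hard to reconstruct (Spector and Janson, 2022).

For structured non-Gaussian features, the theory has concentrated on validity. Sesia et al. (2019a) gave an exact sampler for hidden Markov models (HMMs). They later observed that the Gaussian optimization problem does not arise as naturally in that setting (Sesia et al., 2019b). Our starting point is the main theorem of Roquero Gimenez, Ghorbani and Zou (2019, Theorem 3.2), hereafter RGZ. It gives valid knockoffs for a Bayesian network whose observed nodes have no descendants. Bates et al. (2021) then gave a Metropolized sampler for any graphical model, with cost exponential in the treewidth. Summing out hidden variables generally makes the graph complete, so that sampler is efficient for a latent variable model only after they are imputed. None of these results compares the output with the best knockoff.

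Such a comparison faces two difficulties. First, the optimization has exponentially many variables and constraints, and the constraints must hold exactly. Second, the usual way to make it local is to condition on imputed hidden variables. This changes the set of available knockoffs, and we show that it can remove all the good ones.

**Our Contributions.** We introduce a sampler that contains the RGZ knockoffs as a special case and is valid with no restriction on the observed nodes (Theorem 3.3). Our main result, Theorem 4.2, is that it can be tuned to be within $\varepsilon$ of optimal among all valid knockoffs of the observed features, including those that ignore the network and those that cannot be sampled efficiently. The result covers HMMs and hidden Markov trees with positive transitions, finite mixtures of these, and all fully observed discrete networks of bounded treewidth. To our knowledge, no such guarantee was known even for HMMs. Section 5 gives a separation from the earlier samplers and a hardness result for unbounded treewidth.

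## 2 KNOCKOFF BACKGROUND

Consider a Bayesian network $P(x)=\prod_i P_i(x_i\mid x_{pa(i)})$ on $m$ nodes. The set $O$ of observed nodes, or *features*, has size $p$, and $H$ is the set of hidden nodes. The *family* of node $i$ is $\{i\}\cup pa(i)$, and $P_i$ is its *table*. Two nodes are *adjacent* if they lie in a common family; this defines the moral graph $G$. For a set $U$ of nodes, write $U_O=U\cap O$ and let $\partial U$ be the set of nodes outside $U$ that are adjacent to it.

**Definition 2.1 (Valid knockoff).** A law on pairs $(x,\tilde x)$ is *swap-invariant* if, for each $j$, it is unchanged by exchanging $x_j$ and $\tilde x_j$. A vector $\tilde X$ is a *valid knockoff* if the law of $(X_O,\tilde X)$ is swap-invariant.

Our samplers never read the response, so the usual conditional independence requirement holds automatically. Following RGZ, a kernel $Q(\tilde u\mid u,v)$ is a *conjugate* of $\nu(u\mid v)$ if $\nu(u\mid v)Q(\tilde u\mid u,v)$ is swap-invariant for each $v$.

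**Definition 2.2 (Quality).** For each $j\in O$, fix a loss $\ell_j(x_j,\tilde x_j,g)\in[0,1]$, where the action $g$ takes at most $\kappa$ values. The *score* of feature $j$ and the *quality* of $\tilde X$ are
$$s_j(\tilde X)=\min_g \mathbb E\,\ell_j(X_j,\tilde X_j,g),\qquad \Psi(\tilde X)=\frac1p\sum_{j\in O}s_j(\tilde X).$$
For a *marginal* score, the minimum is over constant actions. For a *conditional* score, it is over functions of the other pairs $(X_i,\tilde X_i)_{i\in O\setminus\{j\}}$.

This definition includes the following criteria.

- The loss $\mathbf 1\{x_j\ne\tilde x_j\}$ gives the expected fraction of changed features.
- For standardized features bounded by $b$, the two losses $(1\pm x_j\tilde x_j/b^2)/2$ give the marginal score $(1-|\mathrm{corr}(X_j,\tilde X_j)|/b^2)/2$. Maximizing $\Psi$ then minimizes the mean absolute correlation.
- If an action is a map $g$ from values to values, the loss $\mathbf 1\{x_j\ne g(\tilde x_j)\}$ gives a conditional score equal to the error of the best guess of $X_j$ from $(X_{O\setminus\{j\}},\tilde X)$. This is a zero-one version of the reconstructability criterion of Spector and Janson (2022).

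## 3 GENERATING KNOCKOFFS FROM NESTED BLOCKS

We start with HMMs, where the idea is easiest to see, and then give the general procedure. Features in this section may be discrete or continuous.

**Hidden Markov Model Knockoffs.** Let $H_1,\dots,H_p$ be a finite-state Markov chain whose transition probabilities are all at least $\delta>0$. Let $X_t$ be emitted from $H_t$ by an arbitrary kernel. First impute the hidden states from their posterior.

Let $U$ consist of the hidden and observed nodes at times $a,\dots,b$. The conditional law of $X_U$ given everything else is at least $\gamma=\delta^4$ times its marginal law. We can therefore toss a coin with success probability
$$\gamma\,\frac{P(X_U)}{P(X_U\mid H_{a-1},H_{b+1})}.$$
Given success, $X_U$ has its marginal law and is independent of the rest. We may then forget the hidden states and apply *any* knockoff kernel for the marginal law of $(X_a,\dots,X_b)$.

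Inside $U$, the coin depends only on $H_a$ and $H_b$. After a failure we can therefore copy $X_a$ and $X_b$ and try again on $[a+1,b-1]$. To start the procedure, fix $L\ge2$ and draw $\sigma$ uniformly modulo $L$. Copy the features at times in $\sigma+L\mathbb Z$, and treat each interval between those times as above.

**Proposition 3.1.** *Let $X^*$ be any valid knockoff for the HMM. On each interval $I$, use the conditional law of $X^*_I$ given $X_I$ as the kernel. The output $\tilde X$ is a valid knockoff, and there is $\rho\le 2/(\delta^4L)$ such that, for every $j$,*
$$\mathrm{Law}(X_j,\tilde X_j)=(1-\rho)\,\mathrm{Law}(X_j,X_j^*)+\rho\,\mathrm{Law}(X_j,X_j).$$

The proof is in Appendix A.3. It shows that kernels on short windows can imitate every knockoff, however complicated, at all features simultaneously.

**Nested Schemes.** For a general network, we replace the shrinking intervals by a forest of node sets.

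**Definition 3.2.** A *nested scheme* is a finite rooted forest whose vertices, called *blocks*, are labelled by sets $U$ of nodes. Each block has a function $a_U(x)\in[0,1]$ and a kernel $Q_U$, subject to three conditions.

1. The children of a block are subsets of it. Any two siblings, and any two roots, are disjoint and non-adjacent in $G$.
2. The function $a_U$ depends only on $x_{U\cup\partial U}$, and not on the nodes in the children of $U$.
3. The kernel $Q_U(\tilde x_{U_O}\mid x_{U_O},x_{\partial U})$ is a conjugate of the $U_O$-marginal of
$$\nu_U(x_U\mid x_{\partial U})\propto a_U(x)\,P(x_U\mid x_{\partial U}),$$
whenever the normalizing constant is positive.

> **Algorithm 1: Knockoff Sampling with a Nested Scheme**
>
> **Input:** features $X_O$, the posterior $P^{H\mid O}$, and a nested scheme.
>
> 1. Draw $X_H\sim P^{H\mid O}(\cdot\mid X_O)$ and set $\tilde X=X_O$.
> 2. For each block, independently draw $\xi_U\sim\mathrm{Bernoulli}(a_U(X))$.
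> 3. *Select* $U$ if $\xi_U=1$ and the coins of all its strict ancestors are $0$.
> 4. For each selected $U$, independently draw $\tilde X_{U_O}\sim Q_U(\cdot\mid X_{U_O},X_{\partial U})$.
>
> **Output:** $\tilde X$.

**Theorem 3.3.** *For every Bayesian network, every set of observed nodes and every nested scheme, Algorithm 1 returns a valid knockoff.*

The proof is in Appendix A.1.

**Relation to Earlier Samplers.** Suppose the observed nodes have no descendants. Take each of them as a root block with $a_U=1$. The output then has law
$$\sum_{x_H}P(x_H)\prod_{j\in O}P_j(x_j\mid x_{pa(j)})\,Q_j(\tilde x_j\mid x_j,x_{pa(j)}).\tag{1}$$
This is the law that RGZ derive for their sampler in their Appendix A.4. It belongs to the class of conditional independence knockoffs studied by Berti et al. (2023).

In a fully observed network, root blocks with $a_U=1$ give the divide-and-conquer construction of Bates et al. (2021); Huang and Janson (2020) also condition on separators. Our coin is the splitting device of Nummelin (1978) and Athreya and Ney (1978), in the retrospective form of Mykland et al. (1995). The shifted partition follows Baker (1994). What we add is to nest the coins and use them to undo the conditioning on hidden variables.

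## 4 OPTIMALITY ANALYSIS: COMPETING WITH ALL KNOCKOFFS

We restrict only the way hidden variables interact with one another. A few hidden nodes, such as mixture labels, are exempt.

**Assumption 4.1.** Every node takes at most $k$ values, and $G$ has treewidth at most $w$. A set $E$ of at most $w$ hidden nodes is given, and the other hidden nodes are called *ordinary*. A family with at least two ordinary nodes is a *link*. Each ordinary node belongs to at most $\Delta$ links, and all entries in the table of a link are at least $\delta$.

All other tables may contain zeros or be deterministic. Observed nodes may have descendants and arbitrary degree, and a hidden node may have arbitrarily many observed neighbors. No relation between $\delta$ and $\Delta$ is required. In particular, the assumption allows hidden trees whose root stays correlated with the set of leaves at every depth. A fully observed network has no links.

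**Theorem 4.2.** *Fix positive integers $k,\kappa,w,\Delta$ and numbers $\delta,\varepsilon\in(0,1)$. Given a network satisfying Assumption 4.1 and scores as in Definition 2.2, one can construct in $O(mp)$ operations a nested scheme for which Algorithm 1 takes $O(m)$ operations per sample. Its output is an exactly valid knockoff, and*
$$\Psi(\tilde X)\ \ge\ \max_{X^*\text{ valid}}\Psi(X^*)-\varepsilon .$$

An operation is an arithmetic step, a comparison, or a draw from an explicit finite distribution. The cost per sample includes posterior sampling. The maximum is over all valid knockoffs of $X_O$, which need have no relation to the hidden variables.

**Outline of the Argument.** The proof occupies Appendices A.4–A.6. We build blocks with at most $L$ features each and choose each kernel by a linear program.

On a tree, the influence of a hidden boundary need not fade with distance. However, each coin removes that influence exactly with a fixed positive probability, and most features lie in many nested blocks. So most features end up in a selected block.

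The coins cannot remove a hidden node with many observed neighbors. We condition on a small set $Z$ of hidden nodes and show, by an entropy argument, that this costs little when $|Z|/p$ is tiny relative to the block size. A choice among widely separated scales guarantees this.

**Size of the Constants.** The linear programs have size $e^{O(L)}$. For HMMs, $L=O(\delta^{-4}/\varepsilon)$ suffices. If $E$ is empty and hidden nodes have bounded degree, $L$ is polynomial in $1/\varepsilon$. In full generality, our $L$ is a tower of exponentials of height $O(w/\varepsilon)$. In no case does the bound on $L$ depend on $m$ or $p$.

## 5 EXAMPLES AND LIMITS

**The Need to Forget Hidden States.** Call an HMM knockoff *latent-preserving* if it can be coupled with $H$ and some $\tilde H$ so that, for each $j$, the joint law is unchanged by exchanging $(H_j,X_j)$ with $(\tilde H_j,\tilde X_j)$. This class includes the knockoffs of Sesia et al. (2019a), and those obtained by running any exact sampler on the full network after imputation. By (1), it also includes the RGZ knockoffs for every choice of conjugates, with $\tilde H=H$.

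**Proposition 5.1.** *For every $\eta\in(0,1)$ there is a nonempty open set of homogeneous HMMs, with four hidden states and binary features, on which the following holds for all $p$ and all $1<j<p$.*

1. *Every latent-preserving knockoff has $\mathbb P(\tilde X_j=X_j)\ge1-\eta$.*
2. *With suitable kernels, the sampler of Section 3 makes $(X_j,\tilde X_j)$ within total variation distance $\eta$ of two independent fair bits.*

The proof is in Appendix A.7. The gap therefore cannot be closed by tuning the earlier samplers.

**The Need for a Structural Assumption.** The treewidth bound cannot simply be dropped, even when there is no posterior to sample.

**Proposition 5.2.** *Consider fully observed networks with at most 16 values per node and moral graph of maximum degree at most 6. Let $\Psi$ be the expected fraction of changed features. There is $\varepsilon_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples valid knockoffs within $\varepsilon_0$ of optimal for all such networks.*

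The proof is in Appendix A.8.

**Discussion.** For a broad class of latent variable models, exact validity, linear sampling time and nearly optimal quality can be had together. The result has three limitations. Our scores are proxies for power, and we make no claim about the power of a particular test statistic. The constants are large, so practical use would call for small blocks, which Theorem 3.3 permits at no cost in validity. Finally, we do not know whether Theorem 4.2 remains true without the conditions on links.

# APPENDIX

## A Proofs

We write mass functions and sums. In A.1–A.3, the same calculations apply with densities, kernels and integrals.

### A.1 Proof of Theorem 3.3: Validity

Fix a set $\mathcal S$ of blocks, none an ancestor of another. By condition 1, its members are disjoint and non-adjacent. Let $x_{\rm out}$ collect the nodes outside all of them. It includes $x_{\partial U}$ for each $U\in\mathcal S$. No family meets two members of $\mathcal S$, so
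$$P(x)=P(x_{\rm out})\prod_{U\in\mathcal S}P(x_U\mid x_{\partial U}).$$

The selected set equals $\mathcal S$ exactly when $\xi_U=1$ for all $U\in\mathcal S$, and $\xi_{U'}=0$ for every block $U'$ that is neither in $\mathcal S$ nor a descendant of a member of $\mathcal S$.

Take such a $U'$ and any $U\in\mathcal S$. Either $U$ lies inside a child of $U'$, or the two blocks are disjoint and non-adjacent. In both cases, condition 2 shows that $a_{U'}$ does not depend on $x_U$. Thus $a_{U'}$ is a function of $x_{\rm out}$.

On the event that $\mathcal S$ is the selected set, the joint mass of $X$ and the resampled coordinates is therefore
$$f_{\mathcal S}(x_{\rm out})\prod_{U\in\mathcal S}\nu_U(x_U\mid x_{\partial U})\,Q_U(\tilde x_{U_O}\mid x_{U_O},x_{\partial U}).\tag{2}$$
Here $f_{\mathcal S}$ collects $P(x_{\rm out})$, the factors $1-a_{U'}$, and the normalizing constants of the $\nu_U$.

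Sum over the hidden nodes inside each $U\in\mathcal S$. By condition 3, the factor of $U$ becomes invariant under swapping any $j\in U_O$, and no other factor involves that pair. For a feature outside the selected blocks we have $\tilde x_j=x_j$, so swapping has no effect. Summing over the remaining hidden nodes and over $\mathcal S$ preserves these invariances. ∎

### A.2 Coins That Remove a Hidden Boundary

**Lemma A.1.** *Split $\partial U$ into disjoint sets $C$ and $J$. Suppose that the product $\Lambda$ of the tables of the families meeting both $U$ and $J$ takes values in $[\theta,1]$, with $\theta>0$. Let $T_U$ be the set of nodes of $U$ in these families. For every $0<\gamma_U\le\theta^2$ there is a function $a_U(x_{T_U},x_{\partial U})\in[0,1]$ such that*
$$a_U(x)\,P(x_U\mid x_{\partial U})=\gamma_U\,P(x_U\mid x_C).\tag{3}$$

*Proof.* Fix $x_C$, and let $z,z'$ denote values of $X_J$. The other families meeting $U$ lie within $U\cup C$. Let $W(x_U)$ be the product of their tables. For boundary values of positive probability,
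$$P(x_U\mid x_C,z)=\frac{W(x_U)\Lambda(x_{T_U},z)}{N(z)},\qquad N(z)=\sum_{x_U}W(x_U)\Lambda(x_{T_U},z).$$
Define
$$a_U=\gamma_U\sum_{z'}P(z'\mid x_C)\,\frac{\Lambda(x_{T_U},z')}{\Lambda(x_{T_U},z)}\,\frac{N(z)}{N(z')}.$$
Each of the two ratios is at most $1/\theta$, so $a_U\le1$. Multiplying by $P(x_U\mid x_C,z)$ gives (3). ∎

Call a nested scheme *regenerative* if every block has a constant $\gamma_U>0$ and a set $C_U$, with $O\cap\partial U\subseteq C_U\subseteq\partial U$, such that:

- identity (3) holds with $C=C_U$;
- the kernel $Q_U$ depends on the boundary only through $x_{C_U}$;
- every child $U'$ of $U$ satisfies $\partial U'\subseteq U\cup C_U$.

In this case $\nu_U=P(x_U\mid x_{C_U})$. We write $\pi_U=P(x_{C_U},x_{U_O})\,Q_U$.

**Lemma A.2.** *In a regenerative scheme, $U$ is selected with probability $q_U=\gamma_U\prod_{U'}(1-\gamma_{U'})$, where the product is over its strict ancestors. Given that $U$ is selected:*

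1. *the triple $(X_{C_U},X_{U_O},\tilde X_{U_O})$ has law $\pi_U$;*
2. *the pair $(X_{U_O},\tilde X_{U_O})$ is conditionally independent of all pairs outside $U$, given $X_{C_U}$.*

*Proof.* Multiply (3) by $P(x_{\partial U})$ and sum over $\partial U\setminus C_U$. This gives $\mathbb E[a_U(X)\mid X_{U\cup C_U}]=\gamma_U$. Hence, whenever $X_{U\cup\partial U}$ has its law under $P$, the coin $\xi_U$ has mean $\gamma_U$ and is independent of $X_{U\cup C_U}$.

We claim that $X_{U\cup\partial U}$ has its law under $P$ given that all strict ancestors of $U$ have coin $0$, provided this event has positive probability. This is clear for a root. If it holds for $U$, then further conditioning on $\xi_U$ does not change the law of $X_{U\cup C_U}$. That vector contains $X_{U'\cup\partial U'}$ for each child $U'$, so the claim follows by induction.

Conditioning on $\xi_U=1$ now gives the formula for $q_U$ and statement 1. For statement 2, use (2). Given the selected set and all variables outside $U$, the variables inside have law $P(x_U\mid x_{C_U})Q_U$, which depends only on $x_{C_U}$. ∎

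### A.3 Proof of Proposition 3.1: HMM Knockoffs

Fix $\sigma$. Form the shrinking intervals in $\mathbb Z$, and keep those that meet $[1,p]$. The block of an interval consists of the nodes whose times lie in it. Distinct roots are separated by a time in $\sigma+L\mathbb Z$.

For the block $U$ of $[a,b]$ we have $\partial U\subseteq\{H_{a-1},H_{b+1}\}$. At most two families meet both $U$ and $\partial U$, and both are transitions. Lemma A.1 therefore applies with $C=\emptyset$, $\theta=\delta^2$, $\gamma_U=\gamma=\delta^4$ and $T_U\subseteq\{H_a,H_b\}$. The child of $U$ avoids $T_U$, and its boundary lies in $U$. Marginals of a swap-invariant law are swap-invariant, so the kernels are conjugates. The scheme is thus regenerative. Theorem 3.3 gives validity for each $\sigma$, and hence for the mixture over $\sigma$.

A feature at distance $r$ from $\sigma+L\mathbb Z$ lies in $r$ nested blocks. By Lemma A.2, the probability that it lies in no selected block, averaged over $\sigma$, is
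$$\rho=\frac1L\sum_{r=0}^{L-1}(1-\gamma)^{\min(r,L-r)}\le\frac2{\gamma L}.$$
Given that $j$ lies in a selected block, $(X_j,\tilde X_j)$ has the law of $(X_j,X^*_j)$. In particular, $X_j$ has its unconditional law on this event, and therefore also on the complement, where $\tilde X_j=X_j$. ∎

### A.4 Comparing Block Optima with the Global Optimum

From now on, every node takes at most $k$ values. For a block $U$ of a regenerative scheme, consider the laws $\pi(x_{C_U},x_{U_O},\tilde x_{U_O})$ that have marginal $P(x_{C_U},x_{U_O})$ and are swap-invariant for each $x_{C_U}$. This is a nonempty polytope.

Define $s_j^U(\pi)=\min_g\mathbb E_\pi\ell_j(X_j,\tilde X_j,g)$. For a marginal score, $g$ is constant. For a conditional score, $g$ is a function of $X_{C_U}$ and the other pairs in $U_O$. Set
$$v_U=\max_\pi\sum_{j\in U_O}s_j^U(\pi).\tag{4}$$
Each $s^U_j$ is a sum of minima of linear functions of $\pi$, so (4) is a linear program. We take $Q_U$ to be the conditional law of $\tilde x_{U_O}$ under a maximizer.

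**Lemma A.3.** *With these kernels, $p\,\Psi(\tilde X)\ge\sum_Uq_Uv_U$.*

*Proof.* Fix $j$ and a rule $g$ allowed in Definition 2.2. At most one block containing $j$ is selected, and losses are nonnegative. Hence
$$\mathbb E\,\ell_j\ \ge\ \sum_{U\ni j}q_U\,\mathbb E[\ell_j\mid U\text{ selected}].$$
By Lemma A.2, each conditional expectation is at least $s_j^U(\pi_U)$. For a marginal score this is immediate. For a conditional score, condition also on $X_{C_U}$ and the pairs outside $U$. The block then has law $\pi_U(\cdot\mid X_{C_U})$, and $g$ is a function of its other pairs. Now minimize over $g$ and sum over $j$. ∎

For the reverse comparison we need to adapt a knockoff law to a nearby distribution.

**Lemma A.4.** *Let $\pi$ be a swap-invariant law on $n$ pairs with first marginal $\mu$. For every law $\mu'$ on the same space as $\mu$, there is a swap-invariant $\pi'$ with first marginal $\mu'$ such that $\mathrm{TV}(\pi,\pi')\le2^n\,\mathrm{TV}(\mu,\mu')$.*

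*Proof.* Put $r=\min(1,\mu'/\mu)$, with $r=1$ where $\mu=0$. Let $x^S$ be the vector equal to $\tilde x$ on $S$ and to $x$ elsewhere. The measure
$$\pi_0(x,\tilde x)=\pi(x,\tilde x)\min_{S\subseteq\{1,\dots,n\}}r(x^S)$$
is swap-invariant, and its first marginal is at most $\mu r\le\mu'$. Under $\pi$, every $X^S$ has law $\mu$. The removed mass is therefore at most
$$\sum_S\mathbb E_\pi[1-r(X^S)]=2^n\,\mathrm{TV}(\mu,\mu').$$
Obtain $\pi'$ by adding the missing part of $\mu'$ on the diagonal $\tilde x=x$. Both $\pi$ and $\pi'$ dominate $\pi_0$, which gives the bound. ∎

The next proof uses the chain rule and Pinsker's inequality in the manner of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma A.5.** *Let $Z\subseteq H$. Let $\mathcal S$ be a fixed set of disjoint, non-adjacent blocks with $|U_O|\le L$ and $C_U\subseteq O\cup Z$. Every valid knockoff $X^*$ satisfies*
$$\sum_{U\in\mathcal S}\sum_{j\in U_O}s_j(X^*)\ \le\ \sum_{U\in\mathcal S}v_U+L2^L\sqrt{\tfrac12\,p\,|Z|\log k}.$$

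*Proof.* List the blocks of $\mathcal S$ that contain a feature as $U_1,\dots,U_n$, so that $n\le p$. Put $O_i=U_i\cap O$ and $K_i=O\setminus(O_i\cup\dots\cup O_n)$. Since the blocks are non-adjacent, $C_{U_i}\subseteq K_i\cup Z$. Define
$$\tau_i=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_{O_i}\mid X_{K_i}),\ \mathrm{Law}(X_{O_i}\mid X_{K_i},X_Z)\big).$$
Pinsker's and Jensen's inequalities give $2\tau_i^2\le I(X_{O_i};X_Z\mid X_{K_i})$. Because $K_{i+1}=K_i\cup O_i$, the chain rule bounds the sum of these informations by the entropy of $X_Z$, which is at most $|Z|\log k$. By Cauchy–Schwarz,
$$\sum_i\tau_i\le\sqrt{\tfrac12\,p\,|Z|\log k}.\tag{5}$$

Fix $i$. Let $\pi_y$ be the law of $(X_{O_i},X^*_{O_i})$ given $X_{K_i}=y$. It is swap-invariant, since swaps in $O_i$ leave $X_{K_i}$ unchanged. Lemma A.4 turns it into a swap-invariant law $\pi'_{y,z}$ with first marginal $P(x_{O_i}\mid X_{K_i}=y,X_Z=z)$.

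Draw $(y,z)$ from $P$, draw a pair from $\pi'_{y,z}$, and retain only that pair and the coordinates of $(y,z)$ in $C_{U_i}$. The resulting law $\pi'$ has the marginal required in (4). Given $x_{C_{U_i}}$, it is a mixture of swap-invariant laws. So $\pi'$ is feasible for (4).

Take $j\in O_i$ and a rule $g$ allowed in $s_j^{U_i}$. Since the loss lies in $[0,1]$,
$$\mathbb E_{\pi'}\ell_j\ \ge\ \sum_{y,z}P(y,z)\,\mathbb E_{\pi_y}\ell_j(X_j,X^*_j,g)-2^L\tau_i\ \ge\ s_j(X^*)-2^L\tau_i.$$
The second inequality is immediate for constant $g$. For a conditional score, fixing $(y,z)$ makes $g$ a function of the other pairs in $O_i$. Its loss under $\pi_y$ is at least that of the best such function $g_y$. The rule that applies $g_y$ when $X_{K_i}=y$ is allowed in Definition 2.2, so its expected loss is at least $s_j(X^*)$.

It follows that $v_{U_i}\ge\sum_{j\in O_i}s_j(X^*)-L2^L\tau_i$. Sum over $i$ and apply (5). ∎

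### A.5 A Hierarchy of Cells

Set
$$B=2(w+1),\qquad d=\Delta w,\qquad c=B^2(d+2).$$
We use three standard facts about a graph of treewidth at most $w$ (see Robertson and Seymour, 1986).

- Its cliques have at most $w+1$ nodes.
- Its subgraphs on $n$ nodes have at most $wn$ edges.
- For any set of nodes, one can delete at most $w+1$ nodes so that each remaining component contains at most half of that set.

By the first fact, an ordinary node is adjacent to at most $d$ ordinary nodes. We also need the following known closure lemma (see Fomin et al., 2012), whose proof we recall.

**Lemma A.6.** *Every node set $D$ lies in a set $\bar D$ with $|\bar D|\le B|D|$ such that each component of $G-\bar D$ has at most $B$ neighbors.*

*Proof.* Root a tree decomposition of width $w$. For each node of $D$, mark one bag containing it. Close the marked set under lowest common ancestors, which at most doubles its size. Let $\bar D$ be the union of the marked bags.

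Each component of the unmarked part of the tree touches at most two marked bags, one above and one below. A component of $G-\bar D$ appears in the bags of only one such part. Its neighbors therefore lie in those two marked bags. ∎

**Cells.** We define a rooted tree of node sets, called *cells*, each with $|\partial V|\le B$. The root consists of all nodes outside $E$. The *port* $T(V)$ of a cell is the set of its ordinary nodes that are adjacent to an ordinary node of $\partial V$. Thus $|T(V)|\le Bd$.

To subdivide $V$, let $D$ be the union of $\partial V$, $T(V)$, and a separator of at most $w+1$ nodes that halves $V_O$. Put $S(V)=\bar D\cap V$, so that $|S(V)|\le c$. Since $\partial V\subseteq\bar D$, each component of $G-\bar D$ lies inside $V$ or is disjoint from it. The children of $V$ are the components inside $V$ that contain a feature.

Every feature of $V$ lies in $S(V)$ or in a child. Each child $V'$ satisfies
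$$|\partial V'|\le B,\qquad |V'_O|\le|V_O|/2,\qquad V'\cap T(V)=\emptyset,\qquad\partial V'\subseteq\partial V\cup S(V).\tag{6}$$

Call a cell *open* if its port is nonempty, and *closed* otherwise. By (6), every port node of a child of $V$ is adjacent to an ordinary node of $S(V)$. So a cell has at most $cd$ open children.

**Cutting at a Scale.** Fix integers $R\ge1$ and $1\le L<p$.

- A cell is *large* if it has more than $L$ features. The root is large.
- The *level* of any other cell is its distance to its nearest large ancestor.
- The *active* cells are the cells of level 1 and, recursively, the children of open active cells of level less than $R$.
- The *split* cells are the large cells and the open active cells of level less than $R$.

Let $\Sigma(L)$ be the union of $S(V)$ over the split cells. All strict ancestors of an active cell are split. So (6) gives
$$\partial V\subseteq E\cup\Sigma(L)\quad\text{for every active }V.\tag{7}$$

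**Lemma A.7.** *For fixed $R$, the set $\Sigma(L)$ is nonincreasing in $L$. Moreover, $|\Sigma(L)|\le c_1p/L$, where $c_1=2c(cd)^R$.*

*Proof.* A cell is split exactly when it can be reached from a large cell by at most $R-1$ downward steps, each into an open cell. Increasing $L$ removes large cells, which gives monotonicity.

By the halving in (6), the cells whose number of features lies in $(2^iL,2^{i+1}L]$ are disjoint. There are therefore at most $\sum_{i\ge0}p/(2^iL)=2p/L$ large cells. From each of them one reaches at most $\sum_{i<R}(cd)^i\le(cd)^R$ cells in the manner described. Each split cell contributes at most $c$ nodes. ∎

### A.6 Proof of Theorem 4.2: Near-Optimality

**Parameters.** Put
$$\gamma=\delta^{2B\Delta},\qquad R=\lceil\gamma^{-1}\log(4/\varepsilon)\rceil,\qquad M=\lceil 8w/\varepsilon\rceil,\qquad L_0=\lceil4c_1/\varepsilon\rceil.$$
For $0\le i<M$, let $L_{i+1}$ be the least integer above $L_i$ such that
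$$L_i2^{L_i}\sqrt{\frac{(w+c_1)\log k}{2L_{i+1}}}\le\frac\varepsilon4.\tag{8}$$
These numbers do not depend on the network.

If $p\le L_M$, use a single block containing all nodes, with $a_U=1$. Then (4) has bounded size and gives an exactly optimal knockoff. From now on, assume $p>L_M$.

**Choice of Scale.** By Lemma A.7, $|\Sigma(L_0)|\le\varepsilon p/4\le p$. So $O\cup\Sigma(L_0)$ spans at most $2wp$ edges. The $M$ sets
$$A_i=H\cap\big(\Sigma(L_i)\setminus\Sigma(L_{i+1})\big),\qquad 0\le i<M,$$
are disjoint subsets of $\Sigma(L_0)$. Hence, for some $i$, at most $2wp/M\le\varepsilon p/4$ edges join $A_i$ to $O$. Fix this $i$ and set
$$L=L_i,\qquad Z=E\cup\big(H\cap\Sigma(L_{i+1})\big),\qquad F=\{j\in O: j\text{ is adjacent to }A_i\}.$$
Since $p>L_{i+1}$, we have
$$|\Sigma(L)|\le\frac{\varepsilon p}4,\qquad|F|\le\frac{\varepsilon p}4,\qquad|Z|\le\frac{(w+c_1)p}{L_{i+1}}.\tag{9}$$

**The Scheme.** For each active cell $V$ at scale $L$, take the block $U=V\setminus F$. The blocks inherit the forest structure of the active cells. Two incomparable cells lie in different children of a common ancestor, so they are disjoint and non-adjacent. This gives condition 1 of Definition 3.2. We also have $|U_O|\le L$ and $\partial U\subseteq\partial V\cup(V\cap F)$, so $|\partial U|\le B+L$.

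Set $C_U=\partial U\cap(O\cup Z)$ and $J_U=\partial U\setminus C_U$. By (7), $J_U\subseteq A_i\cap\partial V$. In particular, $J_U$ consists of at most $B$ ordinary nodes.

Consider a family that meets both $U$ and $J_U$. Its nodes in $U$ are adjacent to $A_i$ and are not in $F$, so they are hidden. They lie in a cell, so they are ordinary. The family is therefore a link, and its nodes in $U$ belong to $T(V)$. There are at most $B\Delta$ such links.

Lemma A.1 thus applies with $\theta=\delta^{B\Delta}$ and $T_U\subseteq T(V)$. For open $V$, take $\gamma_U=\gamma$. For closed $V$ there is no such family, so $J_U=\emptyset$, and we take $a_U=\gamma_U=1$.

By (6), a child $U'$ of $U$ avoids $T_U$. This gives condition 2. It also shows that $U'$ has no neighbor in $J_U$, so $\partial U'\subseteq U\cup C_U$. With the kernels from (4), we have a regenerative nested scheme. Its output is valid by Theorem 3.3.

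**Coverage.** Let $j$ be a feature outside $\Sigma(L)\cup F$. Whenever $j$ lies in a split cell, it lies in one of that cell's children. It therefore lies in a chain of active cells that starts at level 1 and ends at a closed cell or at level $R$. It also lies in all the corresponding blocks.

By Lemma A.2, the probability that none of these blocks is selected is at most $(1-\gamma)^R\le\varepsilon/4$. Together with (9), this shows that the expected number of features outside the selected blocks is at most $3\varepsilon p/4$.

**Quality.** Let $X^*$ be any valid knockoff, and let $\mathcal S$ be any possible selected set. Scores are at most 1. So Lemma A.5, (8) and (9) give
$$p\,\Psi(X^*)\ \le\ \sum_{U\in\mathcal S}v_U+\Big|O\setminus\bigcup_{U\in\mathcal S}U\Big|+\frac{\varepsilon p}4.$$
This is a deterministic inequality for each $\mathcal S$. Average it over the law of the selected set and apply Lemma A.3:
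$$p\,\Psi(X^*)\ \le\ \sum_Uq_Uv_U+\varepsilon p\ \le\ p\,\Psi(\tilde X)+\varepsilon p.$$

**Running Time.** A tree decomposition of width at most $w$ can be found in $O(m)$ time for fixed $w$ (Bodlaender, 1996). Only the $O(p)$ cells that are split at scale $L_0$ need to be subdivided, and each takes $O(m)$ time. There are at most $Rp$ blocks, because the active cells of a given level are disjoint and each contains a feature.

Summing (3) over $U\setminus T_U$ shows that, on the support of $P$,
$$a_U=\gamma_U\,\frac{P(x_{T_U}\mid x_{C_U})}{P(x_{T_U}\mid x_{\partial U})}.$$
Both $a_U$ and the program (4) are thus determined by the marginal of $P$ on $U_O\cup T_U\cup\partial U$, a set of bounded size. Variable elimination computes this marginal in $O(m)$ operations, and the program has bounded size. Preprocessing therefore takes $O(mp)$ operations.

Each run of Algorithm 1 needs one posterior draw, which costs $O(m)$ by the junction tree algorithm, and $O(p)$ draws from precomputed tables. ∎

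**Smaller Blocks in Special Cases.** Suppose $E=\emptyset$ and every hidden node has degree at most $d_0$. The choice of scale is then unnecessary. Take $Z=\emptyset$ and replace $A_i$ by $H\cap\Sigma(L)$. Then $|F|\le d_0c_1p/L$, so $L=\lceil4(d_0+1)c_1/\varepsilon\rceil$ suffices. This is polynomial in $1/\varepsilon$, since $R=O(\log(4/\varepsilon))$.

For HMMs, apply Lemmas A.3 and A.5 with $Z=\emptyset$ to the scheme of A.3, for each $\sigma$. Scores are concave in the joint law, so averaging over $\sigma$ gives a loss in quality of at most $\rho\le2/(\delta^4L)$.

### A.7 Proof of Proposition 5.1: Separation from Latent-Preserving Samplers

Put $\lambda=\eta/5$ and define a reference HMM with states $H_t=(H_t^1,H_t^2)\in\{0,1\}^2$. The state $H_1$ is uniform. The bit $H_{t+1}^1$ is a copy of $H_t^2$ flipped with probability $\lambda$, and $H_{t+1}^2$ is a fresh fair bit. The emission is $X_t=H_t^1\oplus H_t^2$.

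Consider all homogeneous HMMs whose initial, transition and emission probabilities differ from these by less than $\eta'$, where $0<\eta'\le\lambda/10$ is chosen below.

For statement 1, let $\psi=H_{j-1}^2\oplus H_{j+1}^1$. We have $X_j=\psi$ unless one of two copied bits is flipped or the emission is wrong. Hence $\mathbb P(X_j\ne\psi)\le2(\lambda+2\eta')+\eta'$. For a latent-preserving knockoff, the swap at $j$ leaves $\psi$ unchanged, so $\tilde X_j$ obeys the same bound. Therefore
$$\mathbb P(\tilde X_j\ne X_j)\le4\lambda+10\eta'\le\eta.$$

For statement 2, note that all transition probabilities are at least $\delta=\lambda/4$. Fix $L$ with $2/(\delta^4L)\le\eta/2$. In the reference model, every window of features is uniform, whatever the hidden state preceding it. The same holds for a window starting at time 1.

By continuity, we can choose $\eta'$, depending only on $\eta$ and $L$, so that every window of fewer than $L$ features has law at least $(1-\eta/2)$ times the uniform law $u$. On such a window, use the coupling $(1-\eta/2)\,u\otimes u$ with the remaining mass on the diagonal. This coupling is swap-invariant.

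By Lemma A.2 and the bound on $\rho$ in A.3, the law of $(X_j,\tilde X_j)$ is at least $(1-\eta/2)^2\ge1-\eta$ times the uniform law on two bits. This gives the total variation bound. ∎

### A.8 Proof of Proposition 5.2: Hardness

Maximum independent set is APX-complete on graphs of maximum degree three (Alimonti and Kann, 2000). So there is $c_0>0$ such that finding an independent set of at least $1-c_0$ times the maximum size in these graphs is NP-hard.

Let $\Gamma$ be such a graph, with $n$ vertices and independence number $\alpha\ge n/4$. For each vertex $v$, create a parentless node $X_v=(b_v,(r_{v,e})_{e\ni v})$ made of independent fair bits. It is a single feature with at most 16 values. For each edge $e=uv$, create the child
$$X_e=b_ub_v+r_{u,e}+r_{v,e}\pmod 2.\tag{10}$$
All nodes are observed. We have $p\le5n/2\le10\alpha$, and the moral graph has maximum degree at most 6.

**Every valid knockoff changes an independent set.** Replacing any set of features by their knockoffs preserves (10) almost surely. Replacing $X_e$ alone gives $\tilde X_e=X_e$.

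Put $\beta_v=\tilde b_v+b_v$, working modulo 2. Replacing $X_v$ alone gives $\tilde r_{v,e}=r_{v,e}+\beta_vb_u$ for each $e=uv$. Hence $X_v$ changes exactly when $\beta_v=1$. Replacing both $X_u$ and $X_v$ then changes the right side of (10) by $\beta_u\beta_v$, which must be zero. So the changed features form an independent set of $\Gamma$.

**Every independent set can be changed.** Let $\phi_v$ flip $b_v$ and add $b_u$ to $r_{v,e}$ for each $e=uv$. This map is an involution that preserves (10), and hence preserves $P$.

Let $I$ be an independent set. For $v\in I$, the map $\phi_v$ changes only $X_v$ and reads no other feature in $I$. These maps therefore commute. Let $\phi_I$ be their composition and set $X^*=\phi_IX$. Swapping $v\in I$ sends $(X,X^*)$ to $(\phi_vX,\phi_I\phi_vX)$, which has the same law. Other swaps have no effect. So $X^*$ is valid, and the optimal quality is $\alpha/p$.

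**The reduction.** Take $\varepsilon_0=c_0/30$ and suppose a sampler as in the statement exists. Simulate $X$ and run the sampler. The changed features form an independent set of size $N\le\alpha$, and
$$\mathbb E[\alpha-N]\le\varepsilon_0p\le c_0\alpha/3.$$
By Markov's inequality, $N\ge(1-c_0)\alpha$ with probability at least $2/3$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
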